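\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=0.9in]{geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defin}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\qede}{\hfill $\diamond$}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathbf e}
\newcommand{\T}{T_\lambda}
\newcommand{\E}{\mathcal E}
\newcommand{\hy}{\hat y}

\begin{document}
\title[The precision needed by the Douglas-Rachford iteration]{The precision needed by the Douglas-Rachford iteration for a sphere and a nearly tangent line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{47J25, 65G50, 39A30}
\keywords{Douglas-Rachford iteration, robust stability, rounding errors, delayed loss of stability}

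\begin{abstract}
The Douglas-Rachford iteration for the unit sphere and a line at height $\lambda\in[0,1)$ in $\R^d$ is known to be robustly $\mathcal{KL}$-stable off a singular hyperplane. We determine how large an error of constant size it tolerates as $\lambda\to1$. From a fixed starting point off the hyperplane, the least error per step that can drive the iteration onto the hyperplane is asymptotic to $C\sqrt{1-\lambda}\,e^{-I/(1-\lambda)}$, with explicit $C,I>0$. From an intersection point, it is asymptotic to an explicit multiple of $(1-\lambda)^{3/2}$. In fixed-point arithmetic with truncation, in coordinates aligned with the line, the number of bits needed from a fixed starting point is of order $1/(1-\lambda)$, and we find it up to a bounded term. For rounding to nearest we find it up to $o(1/(1-\lambda))$.
\end{abstract}

\maketitle

\section{Introduction}

For a closed set $A\subseteq\R^d$, write $P_A$ for the nearest point map onto $A$ and $R_A=2P_A-\mathrm{Id}$ for the associated reflection. The Douglas-Rachford method looks for a point in the intersection of two sets $A$ and $B$ by iterating
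\[
T_{A,B}=\tfrac12(\mathrm{Id}+R_BR_A).
\]
For convex sets this operator is non-expansive. If the sets intersect, its iterates converge~\cite{LM79}, and they still do so in the presence of summable errors~\cite{EB92}.

The basic non-convex example is that of a sphere and a line; see~\cite{LS18} for a survey. Fix $d\ge2$, let $S$ be the Euclidean unit sphere, and let $L_\lambda=\{t\e_1+\lambda\e_2~|~t\in\R\}$, where $\lambda\in[0,1]$. Write $x=(p,y,w)\in\R\times\R\times\R^{d-2}$ and $r=\|x\|$. For $x\ne0$, the operator $\T=T_{S,L_\lambda}$ is
\begin{align}\label{for dr}
\T(p,y,w)=\Big(\frac pr,\ y-\frac yr+\lambda,\ \Big(1-\frac1r\Big)w\Big).
\end{align}
It preserves the sign of $p$. Let $H_+$, $H_-$ and $H_0$ be the sets on which $p>0$, $p<0$ and $p=0$, respectively. Throughout the note,
\[
h=1-\lambda,\qquad \gamma=\sqrt{1-\lambda^2},\qquad x^*=(\gamma,\lambda,0),\qquad x_*=(-\gamma,\lambda,0).
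\]
Thus $S\cap L_\lambda=\{x^*,x_*\}$ and $h\le\gamma^2\le2h$. The first part of the following theorem is due to Benoist, after partial results in~\cite{BS11,AB13}, and the second to Borwein and Sims. The mirror statements hold on $H_-$.

\begin{thm}[\cite{Ben15,BS11}]\label{thm known}
Let $x\in H_+$. If $\lambda\in[0,1)$, then $\T^nx\to x^*$. For $\lambda=1$, there is a number $\hy(x)>1$ such that $T_1^nx\to\hy(x)\,\e_2$.
\end{thm}

Giladi~\cite{Gil16} deduced from Benoist's Lyapunov function that for $\lambda<1$ the iteration is robustly $\mathcal{KL}$-stable on $H_+$. In particular, convergence to $x^*$ persists, uniformly on compact sets, when each point $x$ may be displaced by a certain amount $\tau(x)$. He also asked whether something similar holds for $\lambda=1$. The function $\tau$ is not explicit, and it has to tend to $0$ near $H_0$. The Lyapunov approach was extended to graphs of functions in~\cite{DT19}, and explicit state-dependent tolerances for a line and a union of two lines were found in~\cite{GR19}. We recall that Borwein pointed out rounding artefacts in computer pictures of the iteration~\eqref{for dr}, but we know of no published estimate of the error of constant size which it can withstand.

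In this note that quantity is determined asymptotically as $\lambda\to1$. The feasibility problem itself is only mildly ill-conditioned, since $\|dx^*/d\lambda\|=1/\gamma$. One might therefore expect errors of size a power of $h$ to be harmless. This is true at the solution, where the threshold is a constant multiple of $h^{3/2}$ (Theorem~\ref{thm best}). It is false at every fixed starting point $x\in H_+$, where the threshold is a constant multiple of
\[
\sqrt h\,\exp\Big(-\frac{\hy\log\hy-\hy+1}{h}\Big),\qquad \hy=\hy(x)
\]
(Theorem~\ref{thm main}). The robustness for secant lines is thus governed by the limit of the iteration for the tangent line. Ordinary truncation of the coordinates in~\eqref{for dr} attains the worst case up to a constant factor, so the number of bits it needs is exponential in $\log(1/h)$. Rounding to nearest also needs order $1/h$ bits when $\hy(x)>2$, but not otherwise (Theorem~\ref{thm bits}).

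The mechanism is as follows. The orbit first approaches $\hy\,\e_2$, as it would for the tangent line. It then slides down the $\e_2$-axis at speed $h$, and $p$ is divided by about $y$ at each step. When $y$ reaches $1$, the number $p$ is exponentially small. This is a delayed loss of stability, a phenomenon whose sensitivity to noise is well known; see~\cite{Nei87,Bae91,BG02}. To obtain sharp thresholds one must also control the entire subsequent orbit, and for this we use a variant of Benoist's function.

Section~\ref{sec prelim} contains the definitions and the precise statements. The results on a fixed starting point are proved in Section~\ref{sec fixed}, and the result on $x^*$ in Section~\ref{sec best}.

\section{Preliminaries and statement of the main results}\label{sec prelim}

\subsection{Orbits with errors}

A finite or infinite sequence $x_0,x_1,\dots$ is a \emph{$\delta$-orbit} of $x$ if $x_0=x$ and $\|x_{n+1}-\T x_n\|\le\delta$ for all $n$. A sequence which reaches the origin stops there. We write $x_n=(p_n,y_n,w_n)$, $v_n=(p_n,w_n)$ and $r_n=\|x_n\|$.

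\begin{defin}
The \emph{tolerance} $\delta_\lambda(x)$ of $x\in H_+$ is the supremum of all $\delta\ge0$ such that every $\delta$-orbit of $x$ stays in $H_+$.
\end{defin}

The number $\delta_\lambda(x^*)$ is a version of McGehee's intensity of an attractor; see~\cite{MM22}.

Next, let $b$ be an integer, and let $Q$ round every coordinate to a multiple of $2^{-b}$. The rounding is either towards zero (\emph{truncation}) or to nearest, with ties broken arbitrarily.

\begin{defin}
The \emph{$b$-bit iteration} of $x\in H_+$ is given by $x_0=x$ and $x_{n+1}=Q(\T x_n)$. It \emph{succeeds} if it stays in $H_+$ and $\limsup_n\|x_n-x^*\|\le2\sqrt d\,2^{-b}/h$. It \emph{collapses} if $p_n=0$ for some $n$.
\end{defin}

After a collapse the sequence remains in $H_0$, at distance at least $\gamma$ from both solutions.

Finally, put $G(t)=t\log t-t+1$ and $\sigma(x)=1-y/r\ge0$. For $x\in H_+$ define
\begin{align}\label{def a nu}
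a(x)=\lim_{n\to\infty}\hy(x)^n\langle T_1^nx,\e_1\rangle,\qquad
\nu(x)=-\sum_{n=0}^\infty\frac{\partial}{\partial\lambda}\sigma(\T^nx)\Big|_{\lambda=1}.
\end{align}
It is shown in Section~\ref{sec fixed} that $\hy$, $a$ and $\nu$ are finite and continuous on $H_+$, and that $a>0$. Let
\begin{align}\label{def Delta}
I(x)=G(\hy(x))>0,\qquad M(x)=\frac{a(x)}{\hy(x)^{\nu(x)+1/2}},\qquad
\Delta_\lambda(x)=M(x)\sqrt{\frac h{2\pi}}\;e^{-I(x)/h}.
\end{align}

\subsection{Statement of the main results}

\begin{thm}\label{thm main}
Let $K\subseteq H_+$ be compact and let $\eps\in(0,1)$. If $\lambda<1$ is close enough to $1$, then the following hold for all $x\in K$.
\begin{enumerate}
\item If $\delta\le(1-\eps)\Delta_\lambda(x)$, then all $\delta$-orbits of $x$ stay in $H_+$, and
\[
\limsup_{n\to\infty}\ \sup\|x_n-x^*\|\le 2\delta/h,
\]
where the supremum is over all $\delta$-orbits of $x$.
\item If $\delta\ge(1+\eps)\Delta_\lambda(x)$, then some $\delta$-orbit of $x$ reaches $H_0$, and another converges to $x_*$.
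\end{enumerate}
In particular, $\delta_\lambda(x)/\Delta_\lambda(x)\to1$ as $\lambda\to1$, uniformly on $K$.
\end{thm}

In the next result we assume that $2^{-b}\le h$, so that the arithmetic can tell $\lambda$ from $1$.

\begin{thm}\label{thm bits}
Let $x\in H_+$ and $\eps>0$, and put
\[
B=\frac{I(x)}{h\log2}+\frac12\log_2\frac1h,\qquad J(x)=\max\{I(x)-G(2),0\}.
\]
There is $C=C(x,d)$ such that the following hold whenever $\lambda<1$ is close enough to $1$ and $2^{-b}\le h$.
\begin{enumerate}
\item With truncation, the $b$-bit iteration of $x$ succeeds if $b\ge B+C$, and collapses if $b\le B-C$.
\item With rounding to nearest, it succeeds if $b\ge\frac{J(x)+\eps}{h\log2}$, and collapses if $b\le\frac{J(x)-\eps}{h\log2}$.
\end{enumerate}
\end{thm}

Note that $J(x)>0$ exactly when $\hy(x)>2$.

The last result gives the largest tolerance over all starting points, which may now depend on $\lambda$. For $X>0$ and $Y\in\R$, let
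\[
\E(X,Y)=\tfrac12Y^2+\tfrac14(X^2-1)-\tfrac12\log X.
\]
For $E>0$, define the weighted area and perimeter of its sublevel set,
\[
\mathcal A(E)=\iint_{\{\E\le E\}}\frac{dX\,dY}{X},\qquad \mathcal L(E)=\int_{\{\E=E\}}\frac{\sqrt{dX^2+dY^2}}{X}.
\]

\begin{thm}\label{thm best}
We have $\delta_\lambda(x)\le\delta_\lambda(x^*)$ for all $\lambda\in[0,1)$ and $x\in H_+$. Moreover,
\[
\lim_{\lambda\to1}\frac{\delta_\lambda(x^*)}{(1-\lambda^2)^{3/2}}=c^*,\qquad\text{where}\quad c^*=\max_{E>0}\frac{\mathcal A(E)}{\mathcal L(E)}\in(0,\infty).
\]
\end{thm}

\begin{remark}
The collapse in Theorem~\ref{thm bits} uses the fact that the coordinates are aligned with the line, whereas Theorems~\ref{thm main} and~\ref{thm best} do not depend on coordinates. In floating point, the same collapse is caused by underflow. For instance, evaluate~\eqref{for dr} in IEEE double precision with $d=2$, $\lambda=0.999$ and $x_0=(1,3)$. For $n<900$ the computed norms satisfy $r_n\ge3-n/1000-10^{-10}>2.1$, so their product exceeds $6.3^{450}>2^{1194}$. Since $p_{n+1}\le(1+2^{-53})p_n/r_n+2^{-1075}$, we get
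\[
p_{900}\le2^{-1190}+1.92\cdot2^{-1075}<2^{-1074}.
\]
Hence $p_{900}=0$, and neither intersection point is ever found. \qede
\end{remark}

\section{Proof of Theorem~\ref{thm main} and Theorem~\ref{thm bits}}\label{sec fixed}

In this section, $C$ and the implied constants may depend on $d$ and on the data declared fixed, such as $K$. They never depend on $h$, $n$ or the orbit. The symbol $o(\cdot)$ refers to $h\to0$ and is uniform in the same sense.

For $\lambda\in[0,1)$, define on $H_+$ the following variant of the function of~\cite{Ben15},
\begin{align}\label{def V}
V(x)=\frac12(y-\lambda)^2+\frac14\|w\|^2+\frac14(p^2-\gamma^2)+\frac{\gamma^2}2\log\frac\gamma p.
\end{align}
Its Hessian is at least $\frac12\mathrm{Id}$, and both $V$ and $\nabla V$ vanish at $x^*$. Thus $V(x)\ge\frac14\|x-x^*\|^2$.

\begin{prop}\label{prop identity}
Let $x\in H_+$ and $s=y/r$. Then $W(x)=V(x)-V(\T x)$ satisfies
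\begin{align}\label{for W}
W(x)=\frac r2(s-\lambda)^2+\frac{p^2(r-1)^2+\|w\|^2}{4r^2}+\frac{\gamma^2}2(r-1-\log r).
\end{align}
\end{prop}

\begin{proof}
Under $\T$, the four terms in~\eqref{def V} decrease by
\[
(r-1)s(s-\lambda)+\frac{(s-\lambda)^2}2,\quad \frac{\|w\|^2}{4r^2}\big(2(r-1)+1\big),\quad \frac{p^2}{4r^2}\big(2(r-1)+(r-1)^2\big),\quad -\frac{\gamma^2}2\log r.
\]
Add these, using $(p^2+\|w\|^2)/r^2=1-s^2$ and $2s(s-\lambda)+1-s^2=(s-\lambda)^2+\gamma^2$.
\end{proof}

It follows that errors which are small relative to $p$ do no harm.

\begin{prop}\label{prop descent}
Fix $R>0$. The following hold for small $h$.
\begin{enumerate}
\item Assume that $x\in H_+$, $V(x)\le R$, $\|x-x^*\|>h^2$ and $\|x'-\T x\|\le h^7p$. Then $\langle x',\e_1\rangle\ge p/C$, and
\[
V(x')\le V(x)-\tfrac12W(x)\le V(x)-\tfrac12h^6.
\]
\item Let $\mathcal B\subseteq H_+$ be the closed ball of radius $h^2$ about $x^*$. If $\delta\le h^3/2$, then a $\delta$-orbit which starts in $\mathcal B$ stays there, and $\|x_n-x^*\|\le(1-h/2)^nh^2+2\delta/h$.
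\end{enumerate}
\end{prop}

\begin{proof}
Suppose that $W(x)\le h^6$. Then~\eqref{for W} gives $r-1=O(h^{5/2})$, and then $|s-\lambda|+\|w\|=O(h^3)$. Hence $p^2/r^2-\gamma^2=O(h^3)$, and $p/r-\gamma=O(h^{5/2})$. Altogether $\|x-x^*\|=O(h^{5/2})$. So in (1) we have $W(x)>h^6$. As $V(\T x)\le V(x)\le R$, both $x$ and $\T x$ are bounded. On the segment from $\T x$ to $x'$ the first coordinate is at least $p/r-h^7p\ge p/C$, and so $\|\nabla V\|\le C/p$ there. Thus $V(x')\le V(\T x)+Ch^7$, which proves (1).

The derivative of $\T$ at $x^*$ is $\lambda$ times a rotation on the $(p,y)$-plane, and is zero on the orthogonal complement. The second derivatives are bounded near $S$. Hence on $\mathcal B$,
\[
\|\T x-x^*\|\le(\lambda+Ch^2)\|x-x^*\|\le(1-h/2)\|x-x^*\|,
\]
and (2) follows.
\end{proof}

Next, we compare the first part of a $\delta$-orbit of $x$ with the tangent orbit $\bar x_n=T_1^nx$. All quantities attached to the latter carry a bar. Note that $\T=T_1-h\e_2$, and that $T_1$ increases the second coordinate by $\sigma$. Also,
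\begin{align}\label{sigma}
r-y=r\sigma,\qquad \|\nabla\sigma\|=\|v\|/r^2,\qquad\text{and}\qquad \sigma\le\|v\|^2/r^2\ \text{ if }y\ge0.
\end{align}

\begin{prop}\label{prop crude}
Fix a compact set $K\subseteq H_+$ and $\ell\ge1$ such that $\hy>\ell$ on $K$. There are an integer $m$ and $\eta,\theta\in(0,1)$ with the following property. Let $h$ be small, $n_1=\lfloor\eta/h\rfloor$ and $\delta\le\sqrt d\,h$. Then every $\delta$-orbit of a point of $K$ satisfies
\[
1/C\le r_n\le C,\qquad\|v_n\|\le C(\theta^n+\delta),\qquad\|x_n-\bar x_n\|\le Cnh\qquad(0\le n\le n_1),
\]
and $y_n\ge\ell+\eta$ for $m\le n\le n_1$. The tangent orbit satisfies the same bounds with $\delta=0$ and $n_1=\infty$.
\end{prop}

\begin{proof}
The open sets $\{x\in H_+~|~\bar y_m>\ell\}$ increase with $m$ and cover $K$. So there are $m$ and $\eta_0\in(0,1)$ with $\bar y_m\ge\ell+3\eta_0$ on $K$. Put $\eta=\eta_0/(1+\sqrt d)$, and note that
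\begin{align}\label{one step}
\|x_{n+1}-T_1x_n\|\le(1+\sqrt d)h.
\end{align}
The points $\bar x_0,\dots,\bar x_m$ lie in a compact subset of $H_+$, and $T_1$ is smooth on $H_+$. Hence $\|x_n-\bar x_n\|\le Cnh$ for $n\le m$, and $y_m\ge\ell+2\eta_0$. Since $\sigma\ge0$,~\eqref{one step} gives $y_n\ge\ell+\eta_0$ for $m\le n\le n_1$.

On $\{r\ge1\}$, the map $T_1$ agrees with the Douglas-Rachford operator of the unit ball and $L_1$. It is therefore non-expansive there, and it fixes $\e_2$. So for $m\le n<n_1$, both $\|x_n-\e_2\|$ and $\|x_n-\bar x_n\|$ grow by at most $(1+\sqrt d)h$ in a step. This gives the first and third bounds. Finally, for these $n$,~\eqref{for dr} gives $\|v_{n+1}\|\le\theta\|v_n\|+\delta$ with $\theta=\max\{1/(1+\eta),1-1/C\}$. The same argument applies when $h=\delta=0$.
\end{proof}

By Proposition~\ref{prop crude} with $\ell=1$ and by~\eqref{sigma}, the series $\hy=\bar y_0+\sum_n\sigma(\bar x_n)$ converges uniformly on $K$, and $\bar y_n,\bar r_n=\hy+O(\theta^n)$. Thus $\hy$ is continuous, and
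\begin{align}\label{for a}
a(x)=p_0\prod_{n\ge0}(\hy/\bar r_n)
\end{align}
is continuous and positive. The third bound in the proposition shows that $\partial_\lambda\T^nx$ has norm at most $Cn$ at $\lambda=1$. So the terms of the series in~\eqref{def a nu} are $O(n\theta^n)$, and $\nu$ is continuous.

Given a $\delta$-orbit, let $\xi_k$ be the first coordinate of the error $x_k-\T x_{k-1}$. Solving the recursion $p_k=p_{k-1}/r_{k-1}+\xi_k$ gives
\begin{align}\label{variation}
p_n=q_n\Big(1+\sum_{k=1}^n\frac{\xi_k}{q_k}\Big),\qquad\text{where}\quad q_n=\frac{p_0}{r_0r_1\cdots r_{n-1}}.
\end{align}
The next proposition evaluates $q_n$ until the orbit is well inside the unit ball. Put
\[
t_n=\hy(x)+(\nu(x)-n)h.
\]

\begin{prop}\label{prop fine}
In the setting of Proposition~\ref{prop crude}, fix also $\kappa>0$. There are $\alpha\in(0,\frac14)$ and $\kappa_1\in(0,\kappa)$ with the following property. Let $h$ be small, $x\in K$, $N=\max\{n~|~t_n\ge1-\alpha\}$ and $\delta\le e^{-\kappa/h}$. Then every $\delta$-orbit of $x$ satisfies, for $0\le n\le N$,
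\begin{align}
y_n,\ r_n&=t_n+O(\theta^n)+o(h),\label{fine y}\\
q_n&=M(x)\sqrt{t_n}\,\exp\Big(\frac{G(t_n)-I(x)}h+O(\theta^n)+o(1)\Big).\label{fine q}
\end{align}
Moreover, $\|v_n\|\le e^{-\kappa_1/h}$ for $n_1\le n\le N$, and
\begin{align}\label{fine sum}
\sum_{n=1}^N\frac1{q_n}=\frac{1+o(1)}{\Delta_\lambda(x)}.
\end{align}
\end{prop}

\begin{proof}
We have $N=O(1/h)$, regardless of $\alpha$, and
\begin{align}\label{y step}
y_{k+1}-t_{k+1}=y_k-t_k+\sigma(x_k)+O(\delta).
\end{align}
For fixed $k$, the quotient $(\sigma(x_k)-\sigma(\bar x_k))/h$ tends uniformly to $-\partial_\lambda\sigma(\T^kx)|_{\lambda=1}$, because $\delta=o(h)$. For $m\le k\le n_1$ it is $O(k(\theta^k+\delta))$, by~\eqref{sigma} and Proposition~\ref{prop crude}. By dominated convergence,
\[
\sum_{k<n_1}\sigma(x_k)=\sum_{k<n_1}\sigma(\bar x_k)+\nu h+o(h)=\hy-y_0+\nu h+o(h).
\]
So~\eqref{y step} gives $y_{n_1}=t_{n_1}+o(h)$, and in particular $n_1<N$. Summing~\eqref{y step} backwards from $n_1$ and using~\eqref{sigma}, we obtain~\eqref{fine y} for $n\le n_1$.

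Choose $\kappa_1\in(0,\kappa)$ such that $\|v_{n_1}\|+N\delta\le e^{-2\kappa_1/h}$ for small $h$, and then $\alpha$ such that $(1-2\alpha)^{-2\alpha}\le e^{\kappa_1}$. Let $n_1\le n<N$, and assume inductively that $\|v_k\|\le e^{-\kappa_1/h}$ and $|y_k-t_k|\le h$ for $n_1\le k\le n$. By~\eqref{sigma} and~\eqref{y step},
\[
|y_{n+1}-t_{n+1}|\le|y_{n_1}-t_{n_1}|+CNe^{-2\kappa_1/h}=o(h).
\]
For these $k$ we have $r_k\ge t_k-h\ge1-2\alpha>\frac12$, and so $\|v_{k+1}\|\le\max\{1,1/r_k\}\|v_k\|+\delta$. At most $2\alpha/h$ of them have $r_k<1$. Hence
\[
\|v_{n+1}\|\le(1-2\alpha)^{-2\alpha/h}e^{-2\kappa_1/h}\le e^{-\kappa_1/h}.
\]
This completes the induction, and proves~\eqref{fine y} and the bound on $v_n$.

By~\eqref{fine y}, $\log(r_k/t_k)=O(\theta^k)+o(h)$. For fixed $k$ this quantity tends to $\log(\bar r_k/\hy)$. So~\eqref{for a} gives
\[
\log q_n=\log a(x)-\sum_{k<n}\log t_k+O(\theta^n)+o(1).
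\]
Since $G'=\log$, the trapezoidal rule gives
\[
\sum_{k<n}\log t_k=\frac{G(t_0)-G(t_n)}h+\frac12\log\frac{t_0}{t_n}+O(h).
\]
As $G(t_0)=I(x)+\nu h\log\hy+O(h^2)$, this proves~\eqref{fine q}.

Finally, $G(t_n)\ge(t_n-1)^2/C$, so the terms with $|t_n-1|>h^{2/5}$ contribute $o(e^{I(x)/h})$ to the sum in~\eqref{fine sum}. The remaining terms have $n\ge n_1$ and $G(t_n)=\frac12(t_n-1)^2+o(h)$. They form a Riemann sum of mesh $\sqrt h$ for the Gaussian integral, and add up to $(1+o(1))M(x)^{-1}e^{I(x)/h}\sqrt{2\pi/h}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm main}]
Apply Proposition~\ref{prop fine} with $\ell=1$ and $\kappa=\frac12\min_KI$. For small $h$ it covers all $\delta\le2\Delta_\lambda(x)$.

For (2), let the first $N$ errors all equal $-(1+\eps)\Delta_\lambda(x)\e_1$. By~\eqref{variation} and~\eqref{fine sum}, $p_N<0$. If no further errors are made, the orbit converges to $x_*$ by Theorem~\ref{thm known}. If instead we shorten the error at the first $n$ with $p_n\le0$, the orbit lands on $H_0$.

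For (1), the same two formulas give $p_n\ge\frac\eps2q_n>0$ for $n\le N$. By~\eqref{def V}, Proposition~\ref{prop fine} and the inequality $G(1-\alpha)\ge\alpha^2/2+\alpha^3/6$,
\[
V(x_N)\le\frac{\alpha^2}2+h\log\frac1{p_N}+o(1)\le\frac{\alpha^2}2+I(x)-G(1-\alpha)+o(1)\le I(x)-\frac{\alpha^3}7.
\]
Since $2/\gamma^2=1/h+O(1)$, every point at which $V\le I(x)-\alpha^3/7$ satisfies
\[
p\ge\frac\gamma C\exp\Big(-\frac{I(x)}h+\frac{\alpha^3}{7h}\Big)\ge h^{-7}\delta.
\]
By Proposition~\ref{prop descent}(1) and induction, from time $N$ on the orbit stays in $H_+$ and $V$ drops by at least $h^6/2$ per step, until the orbit enters $\mathcal B$. This takes $O(h^{-6})$ steps. Proposition~\ref{prop descent}(2) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm bits}]
Put $u=2^{-b}$. The $b$-bit iteration is a $\delta$-orbit with $\delta=\sqrt d\,u$, and $p_n$ is a non-negative multiple of $u$ for $n\ge1$. We take $K=\{x\}$, and $\ell=1$ unless stated otherwise. By Proposition~\ref{prop crude}, $q_{n_1}\le C(1+\eta)^{-n_1}\le e^{-2\kappa/h}$ for some fixed $\kappa>0$. Therefore
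\begin{align}\label{dichotomy}
\text{either }q_{n_1}=o(u),\quad\text{or }\delta\le e^{-\kappa/h}\text{ and Proposition~\ref{prop fine} applies.}
\end{align}

\smallskip\noindent\emph{Truncation.} If $b\ge B+C$ with $C$ large, then $\delta\le\frac12\Delta_\lambda(x)$, and Theorem~\ref{thm main} gives success. Now let $b\le B-C$. Since $\xi_k\le0$, we have $p_n\le q_n$. In the first case of~\eqref{dichotomy} this gives $p_{n_1}=0$. In the second, let $n$ be the first index with $t_n\le1+2\sqrt h$. By~\eqref{fine q}, $p_n\le C_1e^{-I(x)/h}$, where $C_1$ depends only on $x$. During the next $\lceil h^{-1/2}\rceil$ steps we have $r_k>1$, and so $p_{k+1}\le\max\{p_k-u,0\}$. Since $uh^{-1/2}\ge2^Ce^{-I(x)/h}$, the iteration collapses if $2^C\ge C_1$.

\smallskip\noindent\emph{Rounding to nearest: collapse.} Here $J(x)>0$, so we may take $\ell=2$. If $r_k>2$, then $p_{k+1}\le p_k/r_k+u/2$ implies $p_{k+1}-u\le(p_k-u)/r_k$. Thus, if $r_k>2$ for $m\le k\le n$, then $p_n-u\le p_mq_n/q_m\le Cq_n$. If also $q_n=o(u)$, then $p_n\le u$, and hence $p_{n+1}=0$. In the first case of~\eqref{dichotomy}, take $n=n_1$. In the second, take the last $n$ with $t_n\ge2+h$. Then~\eqref{fine y} gives $r_k>2$ for $n_1\le k\le n$, and~\eqref{fine q} gives $q_n=O(e^{-J(x)/h})=o(u)$.

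\smallskip\noindent\emph{Rounding to nearest: success.} Put $\mu=h\log(1/u)\ge J(x)+\eps$. By Theorem~\ref{thm main}, we may assume that $\mu\le I(x)+1$. Apply Proposition~\ref{prop fine} with $\kappa=\eps/2$. Choose $t^\circ\in(1,\min\{2,\hy\})$ with $I(x)-G(t^\circ)<J(x)+\eps/2$. As long as $t_n\ge t^\circ$, we have $u\sum_{k\le n}1/q_k=o(1)$ by~\eqref{fine q}, and so $p_n>0$. From the last such $n$ until time $N$ we have $r_n<2$, and then a positive $p_n$ is not rounded to zero. Hence $p_n>0$ for all $n\le N$.

Let $Z\subseteq H_+$ be the set on which $p\le uh^{-8}$. On $H_+\setminus Z$ the rounding error is at most $h^7p$, so Proposition~\ref{prop descent}(1) is available, with $R=I(x)+2$. It remains to control the visits to $Z$. We use three observations about iterates $x_n\in H_+$ with $n\ge1$, whose coordinates are multiples of $u$.
\begin{enumerate}
\item[(a)] If $r_n\ge1$ then $p_{n+1}\le p_n$, and if $r_n\le1$ then $p_{n+1}\ge p_n$.
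\item[(b)] If $p_n,\|w_n\|\le h^2$ and $\frac12\le y_n\le\frac32$, then $0<p_{n+1}\le3p_n$, $\|w_{n+1}\|\le\|w_n\|$, $r_n=y_n+O(h^4)$ and $r_{n+1}=r_n-h+O(h^4)$.
\item[(c)] If $x_n$ is bounded and $h\log(p_n/u)=o(1)$, then $V(x_n)=\mu+\frac12(y_n-1)^2+\frac14\|w_n\|^2+o(1)$.
\end{enumerate}

Suppose that $x_i\in Z$, $\|w_i\|\le h^2$ and $1-3h\le y_i\le\frac32$. Let $ku$ be the value of $p_n$ at the first time $n\ge i$ with $r_n\le1$. By (a) and (b) this time exists, $k\ge1$, and afterwards $p_n$ does not decrease while $r_n$ falls. Once $r_n\le1-\frac1{2k+1}-\sqrt h$, we have
\[
p_{n+1}\ge\Big(1+\frac1{2k}+\sqrt h\Big)p_n-\frac u2\ge(1+\sqrt h)p_n.
\]
Only $O(h^{-1/2}\log(1/h))$ such steps can take place in $Z$. So the orbit first leaves $Z$ at a time $j$ with
\begin{align}\label{exit}
1-\frac1{2k+1}-o(1)\le r_j<1,\qquad V(x_j)\le\mu+\frac1{2(2k+1)^2}+o(1),
\end{align}
where the second bound comes from (c).

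Call a time $j$ a \emph{departure} if
\[
uh^{-8}<p_j\le e^{-\kappa_1/h},\qquad\|w_j\|\le h^2,\qquad\tfrac35\le y_j\le r_j<1,\qquad V(x_j)\le\mu+\tfrac1{16}.
\]
Every time $j$ as in~\eqref{exit} is a departure. At the first $n$ with $t_n\le1-h$, either $x_n\notin Z$ and $n$ is a departure, or the previous paragraph applies with $i=n$. So a departure exists.

Let $j$ be a departure, and fix $\alpha_1\in(0,\frac1{20})$ with $3^{\alpha_1}<e^{\kappa_1}$. By (a) and (b), for $j\le n\le j+\alpha_1/h$ we have $uh^{-8}<p_n\le h^2$ and $r_n\le1-(n-j)h/2$. By Proposition~\ref{prop descent}(1) and the last term of~\eqref{for W}, $V$ drops during these steps by at least a constant $c_1>0$. It then keeps dropping until the orbit enters $\mathcal B$, in which case the iteration succeeds, or enters $Z$, say at time $i$.

In the latter case, consider the last $\lceil\log^2h\rceil$ steps before time $i$. Since $p_{n+1}\ge p_n/C$ in each of them, (c) applies and gives $\frac12(y_n-1)^2+\frac14\|w_n\|^2\le\frac1{16}+o(1)$. Hence $\frac35\le y_n\le r_n\le\frac32$ and $\|w_{n+1}\|\le\frac23\|w_n\|+\delta$, so that $\|w_{i-1}\|\le h^2$. Also $r_{i-1}>1$, by (a). By (b), the point $x_i$ satisfies the assumptions which led to~\eqref{exit}. Let $k$ be as there, and let $j'$ be the exit time. At some step $n\ge i-1$ of this visit, the first coordinate went from at least $(k+1)u$ to $ku$. This forces $(k+1)/r_n\le k+\frac12$, and so
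\[
r_{i-1}\ge r_n\ge1+\frac1{2k+1}.
\]
Comparing (c) with~\eqref{exit}, we find $V(x_{j'})\le V(x_i)+o(1)\le V(x_j)-c_1/2$. Now $j'$ is again a departure. Since $V\ge0$, this can be repeated only finitely many times, and so the orbit enters $\mathcal B$.
\end{proof}

\section{Proof of Theorem~\ref{thm best}}\label{sec best}

Near $x^*$ the iteration is a weakly damped oscillator, and we apply the classical method of averaging to it. Fix $c>0$ and let $\delta=c\gamma^3$. Constants may now depend on $c$, and $o(\cdot)$ refers to $\gamma\to0$. Put
\[
X=p/\gamma,\qquad Y=(y-\lambda)/\gamma,\qquad\zeta=(X,Y),\qquad\text{so that}\quad V(x)=\gamma^2\E(\zeta)+\tfrac14\|w\|^2.
\]
For a $\delta$-orbit, $\zeta_n$ and $\zeta_n'$ denote the points corresponding to $x_n$ and $\T x_n$, and $\E_n=\E(\zeta_n)$. With $s=y/r>0$ we have the identities
\begin{align}\label{exact}
r^2-1=2\lambda\gamma Y+\gamma^2(X^2-1+Y^2)+\|w\|^2,\qquad\lambda-s=\frac{(p^2+\|w\|^2)/r^2-\gamma^2}{\lambda+s}.
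\end{align}
Let $1\le E\le2\log^2\gamma$, $\E(\zeta)\le E+2$ and $\|w\|\le2\delta$. Then $X,Y=O(\sqrt E)$ and $\log X=O(E)$. For small $\gamma$,~\eqref{exact} and~\eqref{for W} give
\begin{align}\label{expansion}
\begin{gathered}
r=1+\gamma Y+O(\gamma^2E),\qquad\lambda-s=\tfrac12\gamma^2(X^2-1)+O(\gamma^3E^{3/2}),\\
W=\gamma^4D(\zeta)+O(\gamma^5E^{5/2})=O(\gamma^4E^2),
\end{gathered}
\end{align}
where $D(\zeta)=\frac18(X^2-1)^2+\frac14(X^2+1)Y^2$. Since $r=1+o(1)$, the bound $\|w\|\le2\delta$ is inherited by the next point of a $\delta$-orbit.

Call a $\delta$-orbit in $H_+$ \emph{greedy} if $w_n=0$ for all $n$, and each error has length $\delta$ and the direction of $\nabla V(\T x_n)$. Any direction in the $(p,y)$-plane is allowed when this gradient vanishes. The Hessian of $\E$ is at least $\frac12\mathrm{Id}$, so a greedy orbit satisfies
\begin{align}\label{gain}
\E_{n+1}=\E_n-\frac{W(x_n)}{\gamma^2}+g_n,\qquad g_n=\E(\zeta_{n+1})-\E(\zeta_n')\ge c\gamma^2\|\nabla\E(\zeta_n')\|+\frac{c^2\gamma^4}4.
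\end{align}

The first proposition deals with bounded energies.

\begin{prop}\label{prop average}
Fix $0<E_0<E_1$, and let $\gamma$ be small. Consider a $\delta$-orbit with $\E_n=E\in[E_0,E_1]$ and $\|w_n\|\le2\delta$. There is $P\ge1$ such that for $n\le k\le n+P$ we have $x_k\in H_+$, $\|w_k\|\le2\delta$ and $\E_k=E+O(\gamma)$, and such that
\[
\E_{n+P}-\E_n\le\gamma\big(c\mathcal L(E)-\mathcal A(E)\big)+O(\gamma^2).
\]
For a greedy orbit the last relation is an equality.
\end{prop}

\begin{proof}
The system
\begin{align}\label{ode}
\dot X=-XY,\qquad\dot Y=\tfrac12(X^2-1)
\end{align}
preserves $\E$. (In the variables $\log X$ and $Y$ it is the Toda oscillator.) It traverses the closed convex curve $\{\E=E\}$ with speed $X\|\nabla\E\|$, in a period $\Pi(E)$ which is continuous in $E$. Put $P=\lfloor\Pi(E)/\gamma\rfloor$. By~\eqref{for dr} and~\eqref{expansion}, as long as $\E_k\le E_1+1$, the step from $\zeta_k$ to $\zeta_{k+1}$ is an Euler step of length $\gamma$ for~\eqref{ode}, up to $O(\gamma^2)$. By Gronwall's inequality, for $0\le k\le P$ the point $\zeta_{n+k}$ is within $O(\gamma)$ of the value at time $k\gamma$ of the solution starting from $\zeta_n$. Moreover, by~\eqref{expansion},
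\[
\E_{k+1}-\E_k\le\gamma^2\big(c\|\nabla\E(\zeta_k)\|-D(\zeta_k)\big)+O(\gamma^3),
\]
with equality for a greedy orbit. The sum of the right hand sides over $P$ steps is $\gamma\oint(c\|\nabla\E\|-D)\,dt+O(\gamma^2)$, the integral being over one period.

The formula for the speed gives $\oint\|\nabla\E\|\,dt=\mathcal L(E)$. Next, $\oint(X^2-1)Y^2\,dt=2\oint Y^2\dot Y\,dt=0$, and $\oint\dot Y^2\,dt=-\oint Y\ddot Y\,dt=\oint X^2Y^2\,dt$. Since $D=\frac12\dot Y^2+\frac14(X^2+1)Y^2$, Green's theorem gives
\[
\oint D\,dt=\oint Y^2\,dt=-\oint Y\,d\log X=\mathcal A(E).\qedhere
\]
\end{proof}

The next proposition shows that at large energies an orbit spends much of its time very close to $H_0$. Write $U=\log X$ and $U^-=\max\{-U,0\}$, and let $\rho_n=\log(X_{n+1}/X_n')$ be the effect of the error on $U$.

\begin{prop}\label{prop virial}
There is $E_1\ge2$ such that the following holds for small $\gamma$. Let $E_1\le E\le2\log^2\gamma$ and $P=\lceil E^2/\gamma\rceil$. Let $x_0,\dots,x_P$ be a $\delta$-orbit in $H_+$ with $w_n=0$ and $|\E_n-E|\le1$ for all $n$, and with $\sum_{n<P}|\rho_n|\le9$. Then $\frac1P\sum_{n<P}U_n^-\ge E$.
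\end{prop}

\begin{proof}
Denote averages over $0\le n<P$ by $[\,\cdot\,]$. By~\eqref{expansion},
\[
Y_{n+1}-Y_n=\tfrac\gamma2(X_n^2-1)+O(\gamma^2E^{3/2}),\qquad U_{n+1}-U_n=-\gamma Y_n+\rho_n+O(\gamma^2E).
\]
Summing the first relation gives $[X^2]=O(1)$. The two relations together give
\[
U_{n+1}Y_{n+1}-U_nY_n=\tfrac\gamma2U_n(X_n^2-1)-\gamma Y_n^2+O\big(\gamma^2E^{5/2}+\sqrt E\,|\rho_n|\big).
\]
Sum this and divide by $\gamma P\ge E^2$. Since $U_nY_n=O(E^{3/2})$, we get $[Y^2]=\frac12[U(X^2-1)]+O(1)$. Now $U\le C\log E$, so $U(X^2-1)\le U^-+CX^2\log E$, and hence $[Y^2]\le\frac12[U^-]+O(\log E)$. Finally, $\E\le\frac12Y^2+\frac14X^2+\frac12U^-$, and so
\[
E-1\le\tfrac34[U^-]+O(\log E).
\]
This implies the claim if $E_1$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm best}]
By Theorem~\ref{thm known}, for each $\delta>0$ and $x\in H_+$ some $\delta$-orbit of $x$ reaches $x^*$. Therefore $\delta_\lambda(x)\le\delta_\lambda(x^*)$.

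The ratio $\mathcal A/\mathcal L$ is positive and continuous, and it is $O(\sqrt E)$ as $E\to0$. For large $E$ we have $\mathcal A(E)=O(E^{3/2})$. Also $\mathcal L(E)\ge e^{2E-1}$, since the arc of $\{\E=E\}$ on which $X<1$ and $|Y|\le1$ lies in $\{X\le e^{1-2E}\}$. Hence the maximum $c^*$ exists and is positive.

Assume that $c<c^*$, and choose an interval $[E_0,E_1]$ on which $c\mathcal L<\mathcal A$. Consider a $\delta$-orbit of $x^*$, and a time $n$ at which $x_n\in H_+$, $\E_n\le E_1$ and $\|w_n\|\le2\delta$; for example, $n=0$. If $\E_n<E_0$, then $n+1$ is also such a time, because $\zeta_{n+1}=\zeta_n+O(\gamma)$. If $\E_n\ge E_0$, then Proposition~\ref{prop average} provides a later such time, and the orbit is in $H_+$ in between. So for small $\gamma$ the orbit never leaves $H_+$, and $\delta_\lambda(x^*)\ge c\gamma^3$.

Assume now that $c>c^*$. Let $\gamma$ be small, and suppose for a contradiction that every $\delta$-orbit of $x^*$ stays in $H_+$. Then each point of such an orbit with $w=0$ and $\E\le2\log^2\gamma$ satisfies
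\begin{align}\label{p large}
p\ge3\delta.
\end{align}
Indeed, otherwise four steps with error $-\delta\e_1$ would leave $H_+$, since $r=1+o(1)$ during these steps. We follow a greedy orbit of $x^*$ through three ranges of energy.

\smallskip\noindent\emph{Small energy.} If $\E\le1$ and $w=0$, then $|X-1|+|Y|=O(\sqrt\E)$. So~\eqref{exact} gives $r-1=O(\gamma\sqrt\E)$ and $\lambda-s=O(\gamma^2\sqrt\E)$, whence $W=O(\gamma^4\E)$. By strong convexity, $\|\nabla\E(\zeta_n')\|^2\ge\E(\zeta_n')\ge\frac12\E_n$ when $\E_n\le1$. Thus, by~\eqref{gain}, there is a fixed $E_0\in(0,1)$ such that $\E_n$ grows by at least $c^2\gamma^4/4$ per step until it exceeds $E_0$.

\smallskip\noindent\emph{Bounded energy.} Let $E_1$ be a large constant, at least as large as in Proposition~\ref{prop virial}. The function $c\mathcal L-\mathcal A$ has a positive minimum on $[E_0,E_1]$. By repeated use of Proposition~\ref{prop average}, the energy reaches $[E_1,E_1+1]$.

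\smallskip\noindent\emph{Large energy.} Let $\E_n=E\in[E_1,\log^2\gamma]$ and $P=\lceil E^2/\gamma\rceil$. We claim that the energy reaches $[E+\gamma,E+2]$ within $P$ steps. While $\E_k\le E+1$, the losses $W(x_k)/\gamma^2$ in~\eqref{gain} add up to at most $C\gamma^2E^2P=o(1)$. Also, by~\eqref{p large}, the first coordinate of $\T x_k$ is at least $2\delta$. This gives
\[
g_k\le\tfrac12\log2+o(1)\le1,\qquad|\rho_k|\le2c\gamma^2/X_k'.
\]
So the claim holds if the energy exceeds $E+1$ during these $P$ steps. Otherwise $|\E_k-E|\le1$ throughout, and $\sum g_k\le2$. Since $\|\nabla\E\|\ge\frac12|X-1/X|$,~\eqref{gain} gives
\[
g_k\ge\frac{c\gamma^2}2\big(\max\{1,1/X_k'\}-1\big)\ge\frac{c\gamma^2}2\Big(\frac12e^{U_k^-}-1\Big).
\]
The first inequality yields $\sum|\rho_k|\le4\sum g_k+2c\gamma^2P\le9$, so Proposition~\ref{prop virial} applies. The second inequality and Jensen's inequality then give
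\[
\E_{n+P}-E\ge\gamma^2P\Big(\frac c4e^E-\frac c2-CE^2\Big)\ge\gamma,
\]
provided $E_1$ was chosen large enough. This proves the claim.

It follows that the greedy orbit reaches an energy $E\in(\log^2\gamma,\log^2\gamma+2]$. Continue from there for $\lceil E^2/\gamma\rceil$ steps without errors. The energy changes by $o(1)$, so by Proposition~\ref{prop virial} one of these points has $p\le\gamma e^{-\log^2\gamma}<3\delta$. This contradicts~\eqref{p large}. Hence $\delta_\lambda(x^*)\le c\gamma^3$ for small $\gamma$, which proves the theorem.
\end{proof}

\end{document}
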